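\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pac}{\mathcal{P}_2^{\rm ac}}

\title{\bf A Sharp Holley--Stroock Criterion\\ for Bregman Type of Entropies\\ and Neural Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential convergence of noisy training for wide neural networks rests on the Holley--Stroock criterion: the logarithmic Sobolev inequality survives a bounded perturbation of the potential. Akiyama pointed out that no such criterion is known for Bregman type of Tsallis entropy. We determine the criterion for a large class of convex entropies $F$, including Tsallis entropies. Every bounded perturbation of a quadratic potential is admissible if and only if $\inf_s sF''(s)>0$. If the diffusion does not degenerate at zero density, the optimal modulus of continuity for perturbations is $\omega_F(r)=\inf_{s\le r^{-d}}sF''(s)$, and the resulting constant is independent of the dimension $d\ge3$. For Tsallis entropy of order $q$, all bounded $\beta$-H\"older perturbations are admissible exactly when $0\le d(1-q)\le\beta$. As a consequence, Tsallis-regularized mean field networks converge exponentially at a dimension-free rate, with no linearization of the loss.
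\end{abstract}

\begin{center}
\textbf{AMS Subject Classifications}\\ 26D10, 35K55, 35Q49, 49Q22, 82C32.
\end{center}

\section{Introduction}

\subsection{Problem Backgrounds and Settings}

A wide network with one hidden layer is described by the distribution of its neurons, and its training by a gradient flow of that distribution.

\begin{definition}[A mean field neural network]
For $x=(x_0,x')\in\R\times\R^{d-1}$ and an activation function $\sigma$, put $h_x(z):=x_0\sigma(x'\cdot z)$. The network associated with a probability measure $\mu$, and its generalization error for a loss $\ell$ and random data $(Z,Y)$, are
\[
h_\mu(z):=\int h_x(z)\,d\mu(x),\qquad \cR(\mu):=\mathbb{E}\,[\ell(h_\mu(Z),Y)].
\]
\end{definition}

Let us regularize $\cR$ by $\frac\lambda2\int|x|^2d\mu$ and by an entropy $\int F(u)\,dx$, where $u$ is the density of $\mu$ and $F$ is convex. The Wasserstein gradient flow is
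\begin{equation}\label{eq:flow}
\partial_tu=\nabla\cdot(u\nabla V[u])+\nabla\cdot(\theta(u)\nabla u),\qquad \theta(s):=sF''(s),
\end{equation}
with the nonconvex, solution-dependent potential
\[
V[\mu](x):=\frac\lambda2|x|^2+x_0\Psi_\mu(x'),\qquad
\Psi_\mu(x'):=\mathbb{E}\,[\partial_1\ell(h_\mu(Z),Y)\,\sigma(x'\cdot Z)].
\]
The main example is Tsallis entropy $F_q(s):=\tau(s^q-s)/(q-1)$ with $\tau>0$, whose diffusion term is $\tau\triangle u^q$. Its limit $F_1(s):=\tau s\ln s$ is Shannon entropy.

For a fixed potential $V$ and a probability density $u$, set
\begin{gather*}
\cF_V(u):=\int(F(u)+Vu)\,dx,\qquad \cE_V(u):=\cF_V(u)-\inf\cF_V,\\
\cI_V(u):=\int u\,|\nabla(F'(u)+V)|^2dx.
\end{gather*}
When $\cF_V$ has a positive minimizer $v$, the functional $\cE_V(u)$ is the Bregman type relative entropy $\int\{F(u)-F(v)-F'(v)(u-v)\}dx$. The convergence of \eqref{eq:flow} is governed by the generalized logarithmic Sobolev inequality
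\begin{equation}\label{eq:GLSI}
\cE_V(u)\le\frac1{2\rho}\,\cI_V(u)\qquad\text{for all }u.
\end{equation}

We first recall the Shannon case. There, \eqref{eq:GLSI} holds for uniformly convex potentials by Bakry and \'Emery~\cite{BE}, and for their bounded perturbations by Holley and Stroock~\cite{HS}. Chizat~\cite{Chi} and Nitanda, Wu and Suzuki~\cite{NWS} combined these criteria with the convexity of $\cR$ to prove exponential convergence for networks with bounded neurons.

For other entropies, the first criterion is classical~\cite{Ot,CJMTU,DD,CGH}; see also \cite{OT} and the recent classification of decaying functionals in \cite{ACM}. These inequalities use the convexity of $V$, and much less is known without it. Bolte, Miclo and Villeneuve~\cite{BMV} proved a nonlinear variant of \eqref{eq:GLSI} on the circle, for entropies glued from two powers. Liu and Wang~\cite{LW} treated diffusivities bounded above and below, and densities for which $F'(u)-F'(v)$ is bounded. For $q>1$, a potential with two wells can have many stationary states, see \cite[Section~2]{ACM}.

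Our starting point is the work of Akiyama~\cite{Ak}, who identified two obstacles to Tsallis regularization of neural networks: the missing Holley--Stroock criterion for Bregman type, and the dependence of $V[\mu]$ on $\mu$. That work avoids both, by passing to Csisz\'ar type, for which a perturbation result is available~\cite{Cha}, and by linearizing $\cR$. The Bregman case is listed there as open, both for fixed and for $\mu$-dependent potentials.

We solve both cases. The literal analogue of the Holley--Stroock criterion turns out to be false for every $q\ne1$, and the correct statement involves the following quantity.

\begin{definition}[Modulus of an entropy]
For $0<r\le1$, put
\[
\omega_F(r):=\inf_{0<s\le r^{-d}}\theta(s).
\]
\end{definition}

A unit mass spread over a region of size $r$ has density about $r^{-d}$, so it diffuses at the temperature $\theta(r^{-d})$. Our main theorem says that the oscillation of a perturbation at scale $r$ may be any fixed multiple of $\omega_F(r)$, and that nothing larger can be allowed. For $F_q$ with $1-1/d\le q\le1$ we have
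\[
\omega_{F_q}(r)=\tau q\,r^{d(1-q)}.
\]
Hence the admissible class moves from $L^\infty$ at $q=1$, through the H\"older spaces, to bounded Lipschitz functions at McCann's exponent $q=1-1/d$.

This paper contributes the following.
\begin{itemize}
\item We prove \eqref{eq:GLSI} for perturbations of any size with modulus $\omega_F$. No restriction is placed on $u$, and the constant does not depend on $d$.
\item We show that the modulus $\omega_F$ is optimal, even for arbitrarily small perturbations.
\item We obtain dimension-free exponential convergence for the original loss $\cR$ with unbounded output weights, and the exact range of $q$ for the underlying inequality.
\end{itemize}
The table shows the resulting picture for Bregman type of entropies.
\begin{center}
\begin{tabular}{c||c|c}
Entropy & Perturbations of a fixed potential & Potential dependent on $\mu$\\\hline
Shannon & $L^\infty$, \cite{HS} & \cite{Chi,NWS}\\
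Tsallis, $1-\frac1d\le q<1$ & $C_b^{0,d(1-q)}$, {\it this paper} & {\it this paper}\\
Tsallis, other $q$ & inequality fails & inequality fails\\
general $F$, $\omega_F(1)>0$ & modulus $\omega_F$, {\it this paper} & inequality: {\it this paper}
\end{tabular}
\end{center}

Where $u$ is not too large, our proof adapts the comparison argument of \cite{HS}. This comparison breaks down at high density, where a bounded change of $F'(u)$ may change $u$ by an unbounded factor. The main new tool is Lemma~\ref{lem:high}, a dimension-free level set estimate in the spirit of De Giorgi, in which the perturbation is smoothed at a different scale on each level.

Section~\ref{sec:main} states the results. Section~\ref{sec:aux} prepares the estimates, and Section~\ref{sec:proof} completes the proofs. Appendix~\ref{sec:app} treats the convex case and constructs the gradient flow.

\subsection{Notations}

Throughout, $d\ge3$. Integrals without a domain are over $\R^d$, and $|\Omega|$ is the Lebesgue measure of $\Omega$. We write $\mathcal P_2$ for the probability measures with finite second moment, $\Pac$ for the absolutely continuous ones, identified with their densities, and $W_2$ for the Wasserstein distance. In \eqref{eq:GLSI} and in $\inf\cF_V$, the density $u$ ranges over $\Pac$.

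\paragraph{Function Spaces.}
A \emph{modulus} is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(r)/r$ is nonincreasing. We extend it by $\omega(r)=\omega(1)$ for $r\ge1$. For a Borel function $\psi$, put
\[
[\psi]_\omega:=\sup_{x\ne y}\frac{|\psi(x)-\psi(y)|}{\omega(|x-y|)}.
\]
A constant modulus describes all bounded functions, and $\omega(r)=r^\beta$ describes the bounded $\beta$-H\"older functions.

Since $V$ may be rough, we read $\cI_V$ as follows. Let $g:=F'(u)+V$, where $F'(0):=F'(0+)\ge-\infty$. If every truncation $g_n:=\max\{-n,\min\{g,n\}\}$ belongs to $W^{1,1}_{\rm loc}$, then $\nabla g$ is defined a.e.\ on $\{u>0\}$, and $\cI_V(u):=\int_{\{u>0\}}u|\nabla g|^2$. Otherwise $\cI_V(u):=\infty$. If $F=F_q$ with $q\le1$, $V$ is locally Lipschitz and $u^q\in W^{1,1}_{\rm loc}$, the chain rule shows that this is the usual quantity $\int|\tau\nabla u^q+u\nabla V|^2/u$.

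\section{Preliminaries and Main Theorem}\label{sec:main}

A single number $A\ge1$ will bound all the data.

\begin{assumption}[Assumptions for $F$ and $V_0$]\label{ass:F}\
\begin{enumerate}
\item[(F1)] $F\in C([0,\infty))\cap C^2((0,\infty))$, $F(0)=0$ and $F''>0$.
\item[(F2)] $s\mapsto s^{1/d}\theta(s)$ is nondecreasing.
\item[(V)] $V_0\in C^2(\R^d)$ and $A^{-1}I_d\preceq\nabla^2V_0\preceq AI_d$.
\end{enumerate}
\end{assumption}

Condition (F2) is a differentiated form of McCann's condition~\cite{Mc}. For $F_q$ it means $q\ge1-1/d$. It implies $F(s)\ge-C(s^{1-1/d}+s)$, and H\"older's inequality gives
\begin{equation}\label{eq:holder}
\int u^{1-1/d}\le\Big(\int(1+|x|^2)u\Big)^{1-1/d}\Big(\int(1+|x|^2)^{1-d}\Big)^{1/d}.
\end{equation}
The last factor is finite because $d\ge3$. Thus $\cF_{V_0+\psi}$ is well defined and bounded below for every bounded $\psi$. The same is true for $F_q$ whenever $q>d/(d+2)$.

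\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumption~\ref{ass:F} hold.
\begin{enumerate}
\item[(i)] Suppose that
\begin{equation}\label{eq:nondeg}
\omega_F(1)\ge A^{-1},\qquad\theta(1)\le A,
\end{equation}
and that $[\psi]_{\omega_F}\le A$. Then $V=V_0+\psi$ satisfies \eqref{eq:GLSI} with a constant $\rho>0$ that depends only on $A$. In particular, $\rho$ is independent of $d$ and $F$.
\item[(ii)] Let $\omega$ be a modulus. Suppose either that $\omega_F(1)>0$ and $\sup_{(0,1]}\omega/\omega_F=\infty$, or that $\omega_F(1)=0$ and $\omega$ is constant. Then for every $\varepsilon>0$ there is $\psi\in C^2(\R^d)$ with $[\psi]_\omega\le\varepsilon$ such that $V_0+\psi$ satisfies \eqref{eq:GLSI} for no $\rho>0$.
\end{enumerate}
\end{theorem}

Fix $V_0$ as in (V). We call $\omega$ \emph{admissible} for $F$ if, whenever $[\psi]_\omega<\infty$, the potential $V_0+\psi$ satisfies \eqref{eq:GLSI} for some $\rho>0$.

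\begin{corollary}[Holley--Stroock criterion for Bregman type]\label{cor:HS}\
\begin{enumerate}
\item[(a)] Under (F1), (F2) and $\omega_F(1)>0$, a modulus $\omega$ is admissible if and only if $\omega=O(\omega_F)$.
\item[(b)] Under (F1) and (F2), the constant modulus is admissible if and only if $\inf_{s>0}sF''(s)>0$.
\item[(c)] Let $q>d/(d+2)$ and $0\le\beta\le1$. The modulus $r^\beta$ is admissible for $F_q$ if and only if
\[
0\le d(1-q)\le\beta.
\]
\end{enumerate}
\end{corollary}

We now turn to neural networks.

\begin{assumption}[Assumptions for the network]\label{ass:N}\
\begin{enumerate}
\item[(L)] $\ell(\cdot,y)$ is nonnegative, convex and $C^1$, with $|\partial_1\ell|\le A\sqrt{1+\ell}$ and $\mathbb E[\ell(0,Y)]<\infty$.
\item[(S)] $\sigma\in C^1(\R)$, $|\sigma|,|\sigma'|\le A$, $|Z|\le A$ almost surely, and $A^{-1}\le\lambda\le A$.
\end{enumerate}
\end{assumption}

The squared loss and the logistic loss with bounded labels satisfy (L). With $V_0=\frac\lambda2|x|^2$, the target functional is
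\[
\cT(u):=\cR(u)+\cE_{V_0}(u).
\]
For $F=F_q$ with $q<1$, it extends to $\mathcal P_2$ as
\[
\cT(\mu)=\cR(\mu)+\int V_0\,d\mu-\frac{\tau}{1-q}\int u^q\,dx+\text{const},
\]
where $u$ is the density of the absolutely continuous part of $\mu$.

\begin{definition}[Gradient flow, \cite{JKO,AGS}]
Given $\mu_0\in\Pac$ and $\eta>0$, let $\mu^\eta_0:=\mu_0$, and let $\mu^\eta_{n+1}$ minimize $\cT+\frac1{2\eta}W_2^2(\cdot,\mu^\eta_n)$ over $\mathcal P_2$. A \emph{gradient flow} is a curve $(\mu_t)_{t\ge0}$ such that, along some sequence $\eta\to0$, the measures $\mu^\eta_{\lceil t/\eta\rceil}$ converge narrowly to $\mu_t$ for every $t$.
\end{definition}

\begin{proposition}\label{prop:flow}
Let $F=F_q$ with $1-1/d\le q<1$, and let Assumption~\ref{ass:N} hold.
\begin{enumerate}
\item[(a)] The sublevel sets of $\cT$ are narrowly compact. For $\nu\in\mathcal P_2$, the functional $\cT+\frac1{2\eta}W_2^2(\cdot,\nu)$ has a minimizer. Each minimizer has a density $u$, and $\cI_{V[u]}(u)=\eta^{-2}W_2^2(u,\nu)$.
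\item[(b)] A gradient flow exists for every $\mu_0\in\Pac$. Each gradient flow solves $\partial_t\mu_t=\nabla\cdot(\mu_t\nabla V[\mu_t])+\tau\triangle u_t^q$ in the sense of distributions, where $u_t$ is the density of the absolutely continuous part of $\mu_t$.
\end{enumerate}
\end{proposition}

The proof is given in the appendix.

\begin{theorem}[Exponential decay without linearization]\label{thm:NN}
Let Assumption~\ref{ass:N} hold, and let $F$ satisfy (F1), (F2) and \eqref{eq:nondeg}. There is $\Lambda>0$, depending only on $A$, with the following properties.
\begin{enumerate}
\item[(i)] Every $u\in\Pac$ with $\cR(u)\le A$ satisfies
\begin{equation}\label{eq:PL}
\cT(u)-\inf_{\Pac}\cT\le\frac1{2\Lambda}\,\cI_{V[u]}(u).
\end{equation}
\item[(ii)] If $F=F_q$ with $1-1/d\le q<1$, then $\cT$ has a unique minimizer $\mu^*$ in $\mathcal P_2$. Every gradient flow with $\cT(\mu_0)\le A$ satisfies
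\[
\cT(\mu_t)-\cT(\mu^*)\le e^{-\Lambda t}\Delta_0,\qquad W_2^2(\mu_t,\mu^*)\le\frac{13}{\Lambda}\,e^{-\Lambda t}\Delta_0,
\]
where $\Delta_0:=\cT(\mu_0)-\cT(\mu^*)$.
\end{enumerate}
Conversely, let $F=F_q$ with $q>d/(d+2)$ and $q\notin[1-1/d,1]$. Then there are $A$ and a network satisfying Assumption~\ref{ass:N} for which (i) fails for every $\Lambda>0$.
\end{theorem}

The condition $\cT(\mu_0)\le A$ hides no dependence on $d$. Indeed, if $\mu_0$ is the minimizer of $\cF_{V_0}$, a $q$-Gaussian, then $\cT(\mu_0)=\mathbb E[\ell(0,Y)]$. We have not optimized $\rho$ and $\Lambda$, and our bounds deteriorate very quickly as $A$ grows.

\section{Some Auxiliary Lemmas}\label{sec:aux}

In this section and in Section~\ref{sec:suff}, we assume the hypotheses of Theorem~\ref{thm:main}(i). The letters $C,c$ denote positive constants depending only on $A$, unless stated otherwise.

Divide $F$ and $V$ by $\omega_F(1)\in[A^{-1},A]$, and replace $A$ by $A^2$. After translating, and adding a linear function to $F$ and constants to $V_0$ and $\psi$, we may assume
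\[
\omega_F(1)=1,\qquad F'(1)=0,\qquad V_0(0)=\min V_0=0,\qquad0\le\psi\le A.
\]
Then $0\le\inf V\le A$, and
\begin{equation}\label{eq:V0}
\frac{|x|^2}{2A}\le V_0\le\frac{A|x|^2}2,\qquad|\nabla V_0|\le A|x|,\qquad V_0\le\frac A2|\nabla V_0|^2,\qquad\triangle V_0\le Ad.
\end{equation}
We also put
\[
N:=A+1,\qquad Q:=e^N,\qquad U:=V_0+N,\qquad\text{so that}\quad1\le U-V\le N.
\]

Since $\theta\ge1$ on $(0,1]$, we have $F'(0)=-\infty$. Let $E:[-\infty,F'(\infty))\to[0,\infty)$ be the inverse of $F'$, and let $P(s):=\int_0^s\theta=sF'(s)-F(s)$. Then $E'=E/\theta(E)$ and $(P\circ E)'=E$. We write the Bregman divergence as
\[
D(p,p'):=F(E(p))-F(E(p'))-p'(E(p)-E(p'))=\int_{p'}^p(z-p')E'(z)\,dz.
\]
It increases when either argument moves away from the other. Moreover,
\begin{equation}\label{eq:D}
\partial_{p'}D(p,p')=E(p')-E(p),\qquad D(p,p')\le(p-p')E(p)\quad\text{if }p\ge p'.
\end{equation}

\begin{lemma}[Elementary properties of $F$]\label{lem:elem}
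Let $0<r\le1\le R$.
\begin{enumerate}
\item[(a)] $\omega_F$ is a modulus, and $r\le\omega_F(r)\le1$.
\item[(b)] $F'(s')-F'(s)\ge\omega_F(r)\ln(s'/s)$ for $0<s\le s'\le r^{-d}$.
\item[(c)] If $p,p'\le F'(R^d)$ and $t\ge0$, then $E(p)\le e^{Rt}E(p-t)$ and $D(p,p')\le e^{2Rt}D(p-t,p'-t)$.
\item[(d)] $E(-z)\le(1+z/(Ad))^{-d}$ for $z\ge0$.
\item[(e)] If $E(p')\le R^d$ and $E(p)\ge(4R)^d$, then $D(p,p')\ge dE(p)/(8R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Clearly $\omega_F$ is nondecreasing. If $r'<r$ and $s\le(r')^{-d}$, then (F2) gives $\theta(s)\ge(r'/r)\,\theta(s(r'/r)^d)\ge(r'/r)\,\omega_F(r)$.

(b) Integrate $F''(s)=\theta(s)/s$.

(c) By (a), $(\ln E)'=1/\theta(E)\le R$ below $F'(R^d)$, which gives the first bound. By (F2), $E'(z)/E'(z-t)\le(E(z)/E(z-t))^{1+1/d}\le e^{2Rt}$, which gives the second.

(d) For $s\le1$, (F2) gives $\theta(s)\le As^{-1/d}$. Hence $-F'(s)\le Ad(s^{-1/d}-1)$.

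(e) We have $D(p,p')=\int_{E(p')}^{E(p)}(F'(s)-p')\,ds$. For $s\ge E(p)/2\ge(2R)^d$, the integrand is at least $d\ln2/(2R)$ by (a) and (b).
\end{proof}

\begin{lemma}[Variational bound]\label{lem:var}
If $b-\inf V<F'(\infty)$, then $\cE_V(u)\le\int D(F'(u),b-V)$ for all $u\in\Pac$.
\end{lemma}

\begin{proof}
The function $v=E(b-V)$ is bounded, and it is $O(|x|^{-2d})$ by Lemma~\ref{lem:elem}(d). Hence $v$, $Vv$ and $F(v)$ are integrable. The right-hand side equals $\cF_V(u)-\cF_V(v)-b(1-\int v)$. It is nonnegative for every $u$, so $\cF_V(v)+b(1-\int v)\le\inf\cF_V$.
\end{proof}

The next lemma is the known convex case~\cite{Ot,CJMTU,CGH}. The appendix recalls its proof under the exact regularity that we need.

\begin{lemma}[Bakry--\'Emery criterion for Bregman type]\label{lem:BE}
Let $w\ge0$ satisfy $\int(1+|x|^2)w<\infty$, $P(w)\in W^{1,1}_{\rm loc}$ and $\nabla P(w)+w\nabla V_0=w\xi$. If $a<F'(\infty)$ is a real number with $\int E(a-V_0)=\int w$, then
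\[
\int D(F'(w),a-V_0)\le\frac A2\int w|\xi|^2.
\]
\end{lemma}

\begin{lemma}[Mass of the unperturbed equilibria]\label{lem:mass}
The function $m(b):=\int E(b-U)$ is finite, continuous and increasing for $b<N+F'(\infty)$. There is $C_1=C_1(A)$ such that
\[
m(N+F'(A^d))\ge1,\qquad m(N-yd)\le(C_1/y)^{3/2}\quad\text{for }y\ge C_1.
\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:elem}(d) and dominated convergence. By Lemma~\ref{lem:elem}(c), $E(F'(A^d)-V_0)\ge A^de^{-A^2|x|^2/2}$, whose integral is $(2\pi)^{d/2}$. By Lemma~\ref{lem:elem}(d) and Stirling's formula,
\[
m(N-yd)\le\int\Big(\frac yA+\frac{|x|^2}{2A^2d}\Big)^{-d}dx=\Big(\frac{2\pi A^3d}{y}\Big)^{d/2}\frac{\Gamma(d/2)}{\Gamma(d)}\le\Big(\frac{C_1}y\Big)^{d/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Mass of the perturbed equilibria]\label{lem:nocond}
There is $c_d>0$, depending only on $A$ and $d$, with the following property. For every $K>1$, there is a unit ball $B$, centred at a point $x_*$ with $|x_*|\le C$, such that
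\[
\int_BE\big(F'(K)+\inf V-V\big)\ge c_d\ln K.
\]
\end{lemma}

\begin{proof}
Choose $x_*$ with $V(x_*)\le\inf V+K^{-1/d}$. Then $V_0(x_*)\le N$, so $|x_*|\le C$. If $r=|x-x_*|\in[K^{-1/d},1]$, then
\[
V(x)-\inf V\le Cr+A\omega_F(r)\le C_2\,\omega_F(r).
\]
By Lemma~\ref{lem:elem}(b),
\[
F'(K)+\inf V-V(x)\ge F'(r^{-d})-C_2\,\omega_F(r)\ge F'(e^{-C_2}r^{-d}).
\]
It remains to integrate $e^{-C_2}r^{-d}$ over the annulus.
\end{proof}

\begin{lemma}[Faber--Krahn inequality]\label{lem:FK}
If $f\in H^1(\R^d)$ vanishes a.e.\ outside a set $\Omega$ of finite measure, then $4d\,\|f\|_2^2\le|\Omega|^{2/d}\|\nabla f\|_2^2$.
\end{lemma}

\begin{proof}
Let $\|f\|_2=1$. Jensen's inequality and the Euclidean logarithmic Sobolev inequality~\cite{We} give
\[
-\ln|\Omega|\le\int f^2\ln f^2\le\frac d2\ln\Big(\frac{2}{\pi ed}\|\nabla f\|_2^2\Big).
\]
The claim follows since $\pi e/2>4$.
\end{proof}

\begin{lemma}[Estimate of the high density region]\label{lem:high}
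Let $R\ge2AQ^{7/2}$ and $K:=R^d$. There is $C=C(A,R)$ such that every $u\in\Pac$ satisfies
\[
\int_{\{u>Q^3K\}}\big(d+V_0+F'(u)\big)\,u\,dx\le C\big(\cI_V(u)+dK\,|\{u>K\}|\big).
\]
\end{lemma}

\begin{proof}
In this proof, constants may depend on $R$. We may assume $I:=\cI_V(u)<\infty$. Put $p:=F'(u)$ and $g:=p+V$. For $k\ge0$, define
\[
K_k:=Q^kK,\quad p_k:=F'(K_k),\quad\Omega_k:=\{u>K_k\},\quad a_k:=K_k|\Omega_k|,\quad r_k:=K_{k+3}^{-1/d}.
\]
Since $\int u=1$ and $Q\ge2$, we have $a_k\le1$ and $\sum_ka_k\le2$.

\medskip\noindent\emph{Step 1: smoothing at each level.}
Set
\[
L_k:=\frac{A\,\omega_F(r_k)}{r_k}\ge1,\qquad\psi_k(x):=\inf_y\{\psi(y)+L_k|x-y|\}.
\]
The function $\psi_k$ is $L_k$-Lipschitz. Since $\omega_F$ is a modulus, $0\le\psi-\psi_k\le A\omega_F(r_k)$. On the other hand, Lemma~\ref{lem:elem}(b) gives
\begin{equation}\label{eq:gap}
p_{j+1}-p_j\ge N\omega_F(r_k)>A\omega_F(r_k)\qquad(0\le j\le k+2).
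\end{equation}
Put $\hat p_k:=g-V_0-\psi_k=p+(\psi-\psi_k)$ and $\delta_k:=p_{k+3}-p_{k+1}$. Define
\[
f_k:=\min\{(\hat p_k-p_{k+1})_+,\delta_k\},\qquad S_k:=\{p_{k+1}<\hat p_k<p_{k+3}\}.
\]
By \eqref{eq:gap},
\begin{equation}\label{eq:sets}
f_k=0\text{ off }\Omega_k,\qquad f_k=\delta_k\text{ on }\Omega_{k+3},\qquad\Omega_{k+1}\setminus\Omega_{k+2}\subset S_k\subset\Omega_k\setminus\Omega_{k+3}.
\end{equation}
In particular, the numbers $I_k:=\int_{S_k}u|\nabla g|^2$ satisfy $\sum_kI_k\le3I$. On any ball, $f_k$ is unchanged when $g$ is replaced by a high enough truncation. Therefore $f_k\in H^1_{\rm loc}$ and
\[
\nabla f_k=1_{S_k}(\nabla g-\nabla\psi_k-\nabla V_0).
\]

\medskip\noindent\emph{Step 2: energy on one level.}
Take a smooth cutoff $0\le\chi\le1$, equal to $1$ on $B_1$ and supported in $B_2$, and let $\chi_\varrho:=\chi(\cdot/\varrho)$. Expanding the square and integrating by parts, we get
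\begin{align*}
\int_{S_k}\chi_\varrho|\nabla g-\nabla\psi_k|^2
={}&\int\chi_\varrho|\nabla f_k|^2+\int_{S_k}\chi_\varrho|\nabla V_0|^2\\
&-2\int f_k\,(\chi_\varrho\triangle V_0+\nabla\chi_\varrho\cdot\nabla V_0).
\end{align*}
By \eqref{eq:V0}, $\nabla\chi_\varrho\cdot\nabla V_0$ is bounded uniformly in $\varrho$. It vanishes on $B_\varrho$, and $f_k\in L^1$. Letting $\varrho\to\infty$ gives
\begin{equation}\label{eq:layer}
\|\nabla f_k\|_2^2+\int_{S_k}|\nabla V_0|^2\le2\int_{S_k}|\nabla g|^2+2L_k^2|\Omega_k|+2Ad\int f_k.
\end{equation}
Thus $f_k\in H^1(\R^d)$. Since $|\Omega_k|^{1/d}\le1/R$, Lemma~\ref{lem:FK} yields
\begin{equation}\label{eq:fL1}
\int f_k\le\frac{|\Omega_k|^{1/2}\|\nabla f_k\|_2}{2R\sqrt d},\qquad\text{so}\qquad2Ad\int f_k\le\frac12\|\nabla f_k\|_2^2+\frac{A^2d}{2R^2}|\Omega_k|.
\end{equation}
Inserting this into \eqref{eq:layer}, and using $u>K_k$ on $S_k$, we obtain
\begin{equation}\label{eq:E1}
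G_k:=K_k\Big(\|\nabla f_k\|_2^2+\int_{S_k}|\nabla V_0|^2\Big)\le4I_k+\big(4L_k^2+A^2R^{-2}d\big)a_k.
\end{equation}
Next, put $H_k:=\delta_k/r_k$, so that $H_k\ge L_k$ by \eqref{eq:gap}. We have $\|f_k\|_2^2\ge\delta_k^2|\Omega_{k+3}|$ and $K_k^{2/d}\ge Q^{-2}r_k^{-2}$. Hence Lemma~\ref{lem:FK} also gives
\begin{equation}\label{eq:E2}
d\,H_k^2\,a_{k+3}\le Q^5a_k^{2/d}G_k.
\end{equation}

\medskip\noindent\emph{Step 3: summation over the levels.}
Let $X_k:=(d+L_k^2)a_k$. Since $L_{k+3}\le Q^{3/d}L_k\le QL_k$, \eqref{eq:E2} implies
\[
X_{k+3}\le Q^7\,\frac{d+L_k^2}{dL_k^2}\,a_k^{2/d}G_k.
\]
By \eqref{eq:E1} and the lower bound on $R$,
\begin{equation}\label{eq:rec}
X_{k+3}\le8Q^7I_k+\gamma_kX_k,\qquad\gamma_k:=\frac14+\frac{Ma_k^{2/d}}{4d},\qquad M:=16Q^7.
\end{equation}
If $\gamma_k>1/2$, then $a_k^{2/d}>d/M$. This forces both $d<M$ and $a_k>M^{-M}$. Since $\sum_ka_k\le2$, there are at most $n_0:=2M^M$ such indices, whatever the dimension. We always have $\gamma_k\le M/2$. So any product of $j$ factors $\gamma_k$ with distinct indices is at most $M^{n_0}2^{-j}$. Iterating \eqref{eq:rec} gives
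\[
\sum_kX_k\le C\,(X_0+X_1+X_2+I).
\]
For $k\le2$ we have $L_k\le ARQ^2$ and $a_k\le Q^2a_0$. Together with \eqref{eq:E1}, this proves
\begin{equation}\label{eq:sum}
\sum_k(X_k+G_k)\le C\,(I+da_0).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Let $\vartheta:=K_{k+1}^{1/d}\theta(K_{k+1})$. By (F2),
\[
p_{k+1}\le\vartheta\int_1^\infty s^{-1-1/d}ds=d\vartheta,\qquad\delta_k\ge2N\vartheta r_k.
\]
Hence $p_{k+3}=p_{k+1}+\delta_k\le2dH_k^2$, and \eqref{eq:E2} gives $p_{k+3}a_{k+3}\le2Q^5G_k$.

On $\Omega_{k+1}\setminus\Omega_{k+2}$ we have $u\le Q^2K_k$ and $0\le p\le p_{k+1}+f_k$. By \eqref{eq:V0}, \eqref{eq:sets} and \eqref{eq:fL1}, for $k\ge2$,
\begin{align*}
\int_{\Omega_{k+1}\setminus\Omega_{k+2}}(d+V_0+p)\,u
&\le Q^2\Big(da_k+\frac A2G_k+p_{k+1}a_{k+1}+\sqrt{a_kG_k}\Big)\\
&\le C\,(X_k+G_k+G_{k-2}).
\end{align*}
Summing over $k\ge2$ and using \eqref{eq:sum} proves the lemma.
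\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

\subsection{Stability of the Generalized Logarithmic Sobolev Inequality}\label{sec:suff}

We prove Theorem~\ref{thm:main}(i). Fix $u\in\Pac$ with $I:=\cI_V(u)<\infty$, and put $p:=F'(u)$ and $g:=p+V$. We look for a level $b$ for which Lemma~\ref{lem:var} gives $\cE_V(u)\le CI$.

\paragraph{Comparison with the convex potential.}
Define $w:=E(g-U)$. Then $w\le u$, so $m_0:=\int w\in(0,1]$. We claim that $P(w)\in W^{1,1}_{\rm loc}$ and
\[
\nabla P(w)+w\nabla V_0=w\nabla g.
\]
Let $w_n:=E(g_n-U)\le u+1$. Since $U-V\ge1$, the function $g_n-U$ locally takes values in a compact subset of $(-\infty,F'(\infty))$. The chain rule gives
\[
\nabla P(w_n)=1_{\{|g|<n\}}w\nabla g-w_n\nabla V_0.
\]
The right-hand side converges in $L^1_{\rm loc}$, and $P(w_n)\to P(w)$ a.e. The claim follows from Poincar\'e's inequality on balls.

By Lemma~\ref{lem:mass}, there is $b_0\le N+F'(A^d)$ with $m(b_0)=m_0$. Set $J(b):=\int D(g-U,b-U)$. Lemma~\ref{lem:BE} and \eqref{eq:D} give
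\begin{equation}\label{eq:J}
J(b_0)\le\frac A2I,\qquad J(b)=J(b_0)+\int_{b_0}^b(m(s)-m_0)\,ds.
\end{equation}

\paragraph{Bounding the level from above.}
We show that there is $R_1=R_1(A)\ge2A$ such that
\begin{equation}\label{eq:b1}
J(b_1)\le CI,\qquad\text{where}\quad b_1:=\min\{b_0,b_+\},\quad b_+:=\inf V+F'(R_1^d).
\end{equation}
If $d\ge4AN$, then $F'((2A)^d)-F'(A^d)\ge d\ln2/(2A)\ge N$. Hence $b_0\le b_+$ for any $R_1\ge2A$, and \eqref{eq:b1} follows from \eqref{eq:J}.

Only finitely many dimensions remain. Choose $R_1\ge2A$ so that $K_*:=(R_1/2)^d$ satisfies $c_d\ln K_*\ge2$ in each of them. Let $B$ be the ball given by Lemma~\ref{lem:nocond} for $K_*$, and put
\[
b_*:=\inf V+F'(K_*),\qquad v_*:=E(b_*-V)\le K_*.
\]
We have $\int_Bv_*\ge2$, while $v_*<u$ on $\{g>b_*\}$. Hence the set $\Sigma:=B\cap\{g\le b_*\}$ satisfies $\int_\Sigma v_*\ge1$, and so $|\Sigma|\ge1/K_*$.

We may suppose that $b_0>b_+$. On $\Sigma$ we have $0\le U-\inf V\le C$. Monotonicity of $D$ and Lemma~\ref{lem:elem}(c) then give
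\[
D(g-U,b_0-U)\ge D(b_*-U,b_+-U)\ge c\,D(F'(K_*),F'(R_1^d))\quad\text{on }\Sigma.
\]
The last divergence is bounded below by a positive constant, because $F''\ge R_1^{-d-1}$ on $(0,R_1^d]$. Thus $J(b_0)\ge c$, and so $I\ge c$. Since $b_0-b_+\le N$, \eqref{eq:J} yields $J(b_+)\le J(b_0)+N\le CI$. This proves \eqref{eq:b1}.

\paragraph{The low and high density regions.}
Fix
\[
R:=\max\{4R_1,2AQ^{7/2}\},\quad K:=R^d,\quad\Omega:=\{u>Q^3K\},\quad\bar p:=\min\{p,F'(Q^3K)\}.
\]
Note that $Q^3K\le(QR)^d$. If $b\le b_+$, then $E(b-V)\le R_1^d$. Apply Lemma~\ref{lem:elem}(c) with $t=U-V$, and then the monotonicity of $D$. This gives
\begin{equation}\label{eq:low}
\int D(\bar p,b-V)\le e^{2QRN}J(b)\qquad(b\le b_+).
\end{equation}
For $b=b_1$, Lemma~\ref{lem:elem}(e), \eqref{eq:low} and \eqref{eq:b1} show that $dK|\{u>K\}|\le CI$. By Lemma~\ref{lem:high},
\begin{equation}\label{eq:high}
\int_\Omega(d+V_0+p)\,u\le CI.
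\end{equation}

\paragraph{Bounding the level from below.}
Choose $y=y(A)\ge\max\{C_1,N\}$ with $e^{QRN}(C_1/y)^{3/2}\le1/2$. Put $b_-:=N-yd$ and $b:=\max\{b_1,b_-\}$. Since $b_-\le0\le b_+$, we have $b_-\le b\le b_+$.

We claim that $J(b)\le CI$. By \eqref{eq:b1}, it suffices to consider $b_1<b_-$, in which case $b_1=b_0$. Lemmas~\ref{lem:elem}(c) and~\ref{lem:mass} give
\[
\int_{\R^d\setminus\Omega}u\le e^{QRN}m_0\le e^{QRN}m(b_-)\le\frac12.
\]
Hence $\int_\Omega u\ge1/2$, and \eqref{eq:high} shows that $d\le CI$. By \eqref{eq:J} and Lemma~\ref{lem:mass},
\[
J(b_-)\le J(b_0)+\int_{-\infty}^{b_-}m(s)\,ds\le\frac A2I+2C_1d\le CI.
\]

\paragraph{Conclusion.}
We have $V-b\le V_0+yd$. Lemma~\ref{lem:var}, \eqref{eq:D}, \eqref{eq:low} and \eqref{eq:high} now yield
\[
\cE_V(u)\le\int_{\R^d\setminus\Omega}D(\bar p,b-V)+\int_\Omega(p+V_0+yd)\,u\le CI.
\]
This proves Theorem~\ref{thm:main}(i).\qed

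\subsection{Optimality of the Modulus}

We prove Theorem~\ref{thm:main}(ii) by cutting small flat terraces into $V_0$, far from its minimum. Here constants may depend on $d$, $F$ and $A$. We again normalize $F'(1)=0$ and $V_0(0)=\min V_0=0$.

\paragraph{Choice of scales.}
We claim that there are radii $r_n\to0$ and integers $j_n\ge1$ such that $K_n:=(j_nr_n^d)^{-1}$ and $L_n:=\omega(r_n)/r_n$ satisfy
\begin{equation}\label{eq:scales}
\frac{\theta(K_n)}{\omega(r_n)}\to0,\qquad\frac{L_n}{1+K_n^{-1}}\to\infty.
\end{equation}
Consider first the case $\omega_F(1)>0$. Suppose that $\omega(r)\le C\theta(r^{-d})$ on $(0,1]$. Then $\omega(r)\le\omega(s^{-1/d})\le C\theta(s)$ for $1\le s\le r^{-d}$, while $\theta\ge\omega_F(1)$ on $(0,1]$. This gives $\omega=O(\omega_F)$, contrary to the assumption. Hence $\omega(r_n)/\theta(r_n^{-d})\to\infty$ along some sequence. Since $\theta(r^{-d})\ge\theta(1)r$, we get $L_n\to\infty$ and $r_n\to0$. Take $j_n=1$.

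If $\omega_F(1)=0$ and $\omega$ is constant, choose $K_n$ with $\theta(K_n)\to0$, and then choose $j_n$ large enough.

\paragraph{Construction of the perturbation.}
Fix a probability density $\zeta=\zeta_0^6\le1$, where $\zeta_0\ge0$ is smooth, radially nonincreasing and supported in a ball $B_a$. Fix a smooth cutoff $\chi$, equal to $1$ on $B_a$ and supported in $B_{2a}$.

Choose points $x_{n,i}$, $1\le i\le j_n$, at mutual distance at least $5ar_n$ and within distance $CK_n^{-1/d}=o(L_n)$ of a point of norm $\varepsilon L_n$. After passing to a subsequence, all the balls $B(x_{n,i},2ar_n)$ are disjoint, and $\varepsilon L_n/2\le|x|\le2\varepsilon L_n$ on those with index $n$. Define
\[
\psi(x):=\sum_{n,i}\chi\Big(\frac{x-x_{n,i}}{r_n}\Big)\big(V_0(x_{n,i})-V_0(x)\big).
\]
The sum is locally finite. Each term is bounded by $C\varepsilon\omega(r_n)$ and is $C\varepsilon L_n$-Lipschitz. Also $\min\{\omega(r_n),L_nr\}\le\omega(r)$ for all $r>0$. Since the supports are disjoint, $[\psi]_\omega\le C\varepsilon$, which suffices because $\varepsilon$ is arbitrary.

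\paragraph{Failure of the inequality.}
Let $u_n:=K_n\sum_i\zeta((\cdot-x_{n,i})/r_n)\in\Pac$. The potential $V=V_0+\psi$ is constant on each bump. By (F2), $\theta(K_n\zeta)\le\zeta^{-1/d}\theta(K_n)$. Therefore
\[
\cI_V(u_n)=\int\frac{\theta(u_n)^2|\nabla u_n|^2}{u_n}\le\frac{36\,\theta(K_n)^2}{r_n^2}\int\zeta_0^{4-12/d}|\nabla\zeta_0|^2=o(L_n^2).
\]
On the other hand, $F\ge F(1)$, and the support of $u_n$ has measure at most $|B_a|/K_n$. Hence
\[
\cF_V(u_n)\ge\frac{\varepsilon^2L_n^2}{8A}-\frac C{K_n}.
\]
By \eqref{eq:scales}, $\cI_V(u_n)/\cE_V(u_n)\to0$. This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:HS}]
Parts (a) and (b) follow directly from Theorem~\ref{thm:main}. So does (c) for $1-1/d\le q\le1$. Two ranges remain.

Let $d/(d+2)<q<1-1/d$, and take $\psi=0$ and $V_0(0)=\min V_0=0$. Choose a probability density $\zeta$ with $\zeta^{q-1/2}\in C_0^\infty$, and put $u_r:=r^{-d}\zeta(\cdot/r)$. With $\kappa:=d(1-q)\in(1,2)$,
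\[
\cI_{V_0}(u_r)\le C(r^{2\kappa-2}+r^2),\qquad\cF_{V_0}(u_r)=\frac\tau{1-q}-cr^\kappa+O(r^2).
\]
Thus $\inf\cF_{V_0}<\tau/(1-q)$. As $r\to0$, $\cE_{V_0}(u_r)$ has a positive limit, while $\cI_{V_0}(u_r)\to0$.

Let $q>1$. Choose a probability density $\zeta$ with $\zeta^{q-1}\in C_0^\infty(B_1)$, and let $\bar\zeta:=\zeta(\cdot-\bar x)$ with $|\bar x|=3$. There is a compactly supported $\psi\in C^2$ such that $V=-F'(\zeta)$ on $B_1$ and $V=-F'(\bar\zeta)-1$ on $B(\bar x,1)$. Then $\cI_V(\zeta)=0$, but $\cF_V(\bar\zeta)=\cF_V(\zeta)-1$.
\end{proof}

\subsection{Exponential Decay Property of $\cT$}

We prove Theorem~\ref{thm:NN}.

\paragraph{The inequality \eqref{eq:PL}.}
Fix $u$ with $\cR(u)\le A$, and write $V=V[u]$ and $\Psi=\Psi_u$. As in \cite{Chi,NWS}, the convexity of $\ell$ gives $\cR(u')\ge\cR(u)+\int x_0\Psi(x')(u'-u)\,dx$ for all $u'\in\Pac$. Therefore
\[
\cT(u)-\inf_{\Pac}\cT\le\cE_V(u).
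\]
The perturbation $x_0\Psi(x')$ is unbounded, but we can complete the square. Namely, $V=\widetilde V\circ\Phi$, where
\[
\Phi(x):=\Big(x_0+\frac{\Psi(x')}\lambda,\;x'\Big),\qquad\widetilde V(x):=\frac\lambda2|x|^2-\frac{\Psi(x')^2}{2\lambda}.
\]
By Assumption~\ref{ass:N}, $|\Psi|$ and $|\nabla\Psi|$ are at most $A^3\sqrt{1+A}$. Since $\omega_F(r)\ge r/A$ on $(0,1]$, Theorem~\ref{thm:main}(i) applies to $\widetilde V$ with a constant depending only on $A$.

The map $\Phi$ is a volume-preserving, bi-Lipschitz $C^1$ diffeomorphism. So $\tilde u:=u\circ\Phi^{-1}$ satisfies
\[
\cE_{\widetilde V}(\tilde u)=\cE_V(u),\qquad\cI_{\widetilde V}(\tilde u)\le\big(1+\lambda^{-1}\|\nabla\Psi\|_\infty\big)^2\,\cI_V(u).
\]
This proves (i).

\paragraph{Existence and uniqueness of the minimizer.}
By Proposition~\ref{prop:flow}(a), $\cT$ has a minimizer $\mu^*$ in $\mathcal P_2$. Any such minimizer also minimizes $\cT+\frac1{2\eta}W_2^2(\cdot,\mu^*)$, so it is absolutely continuous. Uniqueness then follows from the strict convexity of $F$.

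\paragraph{Decay.}
Put $\Delta_n:=\cT(\mu_n^\eta)-\cT(\mu^*)$. Every iterate has a density $u_n$, and $\cR(u_n)\le\cT(u_n)\le A$. Minimality, Proposition~\ref{prop:flow}(a) and \eqref{eq:PL} give
\[
\Delta_n-\Delta_{n+1}\ge\frac{W_2^2(\mu_n^\eta,\mu_{n+1}^\eta)}{2\eta}=\frac\eta2\,\cI_{V[u_{n+1}]}(u_{n+1})\ge\eta\Lambda\Delta_{n+1}.
\]
Hence $\Delta_n\le(1+\eta\Lambda)^{-n}\Delta_0$ and $W_2^2(\mu^\eta_n,\mu^\eta_{n+j})\le2j\eta\Delta_n$. By lower semicontinuity,
\[
\cT(\mu_t)-\cT(\mu^*)\le e^{-\Lambda t}\Delta_0,\qquad W_2^2(\mu_t,\mu_{t+1/\Lambda})\le2\Lambda^{-1}e^{-\Lambda t}\Delta_0.
\]
The sequence $(\mu_{t+j/\Lambda})_j$ is thus Cauchy in $W_2$, and its limit minimizes $\cT$. Summing the distances proves (ii), since $2(1-e^{-1/2})^{-2}<13$.

\paragraph{The remaining exponents.}
For $q<1-1/d$, take $\ell=0$ and the densities $u_r$ from the proof of Corollary~\ref{cor:HS}.

For $q>1$, let $Z$ be the first coordinate vector, and let $\sigma=a\tanh$. The function $V:=\frac\lambda2|x|^2-ax_0\tanh x_1$ is even, and it is nonnegative on $\{x_1=0\}$. For large $a$, there is $b<0$ such that
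\[
u:=\Big(\frac{q-1}{\tau q}(b-V)_+\Big)^{1/(q-1)}1_{\{x_1>0\}}
\]
has mass one. Take the squared loss $\ell(y_1,y_2)=\frac12(y_1-y_2)^2$ and the label $Y:=h_u(Z)+1$. Then $V[u]=V$ and $\cI_{V[u]}(u)=0$. The reflection $u(-\,\cdot)$ differs from $u$ and has the same value of $\cT$. By strict convexity, $u$ is not a minimizer, so \eqref{eq:PL} fails.\qed

\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:BE}}

We follow the transport argument of \cite{Ot,CGH}. We may assume $\int w|\xi|^2<\infty$, so that $(1+|x|)|\nabla P(w)|\in L^1$. On $\{w\le1\}$ we have $P(w)\le Cw^{1-1/d}$, which is integrable by \eqref{eq:holder}. The function $(P(w)-P(1))_+$ vanishes outside a set of finite measure, so it is integrable by Sobolev's inequality. Hence $P(w)\in W^{1,1}(\R^d)$.

Let $v:=E(a-V_0)$, and let $v_n$ be the multiple of $1_{B_n}v$ with the same mass as $w$. By Brenier's theorem, there is a convex Lipschitz function $\phi$ whose gradient pushes $w$ forward to $v_n$. Let $j$ and $\triangle_{\rm ac}\phi$ be the determinant and the trace of its Alexandrov Hessian. McCann's change of variables formula \cite[Theorem~4.4]{Mc} states that $j>0$ a.e.\ on $\{w>0\}$, and that
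\[
\int F(v_n)=\int_{\{w>0\}}F(w/j)\,j.
\]
By (F2), the function $P(s)s^{1/d-1}=\int_0^1(ts)^{1/d}\theta(ts)\,t^{-1/d}dt$ is nondecreasing. Therefore $r\mapsto r^dF(sr^{-d})$ is convex, with derivative $-dP(s)$ at $r=1$. With the arithmetic--geometric mean inequality, this gives
\[
F(w/j)\,j\ge F(w)-dP(w)(j^{1/d}-1)\ge F(w)-P(w)(\triangle_{\rm ac}\phi-d).
\]
Since $0\le\triangle_{\rm ac}\phi\le\triangle\phi$ as measures, mollification of $\phi$ and Fatou's lemma show that
\[
\int P(w)(\triangle_{\rm ac}\phi-d)\le-\int\nabla P(w)\cdot(\nabla\phi-x).
\]
Adding the uniform convexity inequality for $V_0$, we find
\[
\cF_{V_0}(v_n)-\cF_{V_0}(w)\ge\int w\Big(\xi\cdot(\nabla\phi-x)+\frac{|\nabla\phi-x|^2}{2A}\Big)\ge-\frac A2\int w|\xi|^2.
\]
By dominated convergence, $\cF_{V_0}(v_n)\to\cF_{V_0}(v)$. Finally, $\cF_{V_0}(w)-\cF_{V_0}(v)=\int D(F'(w),a-V_0)$, because the masses agree.\qed

\subsection{Solvability of the Gradient Flow Equation}

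We prove Proposition~\ref{prop:flow} by the method of \cite{JKO}. Some care is needed because $F_q$ is not superlinear.

\paragraph{Existence of the steps.}
As in \eqref{eq:holder}, $\int u^q\le C(\int(1+|x|^2)u)^q$. So second moments are bounded on the sublevel sets of $\cT$, and the tails of $\int u^q$ are uniformly small there. Consider a narrowly convergent sequence with bounded second moments. Along it, $\cR$ converges by Assumption~\ref{ass:N} and dominated convergence. The term $-\int u^q$ is lower semicontinuous, by \cite[Proposition~7.7]{Sa} on large balls and the tail bound. Hence the sublevel sets are narrowly compact, and minimizers exist.

\paragraph{Absolute continuity.}
Suppose that a minimizer $\mu$ has a nonzero singular part. Take an optimal plan from $\mu$ to $\nu$, and restrict it to the pairs $(x,y)$ in a large ball for which $x$ lies in a Lebesgue null set carrying the singular part. The first marginal $\mu'$ of this restriction is singular and nonzero. By the differentiation theorem for measures, there is a point $x_*$ such that
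\[
m_r:=\int_{B(x_*,r)}(1+u)\,dx\le\mu'(B(x_*,r))\qquad\text{for all small }r.
\]
Remove the mass $m_r$ from $\mu'|_{B(x_*,r)}$, and spread it uniformly over $B(x_*,r)$. This increases $\cR$, the second moment and $W_2^2(\cdot,\nu)$ by at most $Cm_rr$. On at least half of the ball, $u\le2m_r/|B_r|$. So $\int u^q$ increases by at least
\[
\tfrac12(3^q-2^q)\,m_r^q\,|B_r|^{1-q}\ge c\,m_r^q\,r,
\]
where we used $d(1-q)\le1$. Since $m_r\to0$ and $q<1$, this contradicts minimality.

\paragraph{The Euler--Lagrange equation.}
Let $T$ be the optimal map from $u$ to $\nu$. Push $u$ forward by $x\mapsto x+s\xi(x)$ with $\xi\in C_0^\infty(\R^d;\R^d)$, and let $s\to0$ from both sides. This gives
\begin{equation}\label{eq:EL}
\tau\nabla u^q+u\nabla V[u]=\eta^{-1}(T-x)\,u
\end{equation}
in the sense of distributions. Hence $u^q\in W^{1,1}_{\rm loc}$ and $\cI_{V[u]}(u)=\eta^{-2}W_2^2(u,\nu)$. This proves (a).

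\paragraph{Passage to the limit.}
Let $u^\eta_t$ be the density of $\mu^\eta_{\lceil t/\eta\rceil}$, and let $I^\eta(t):=\cI_{V[u^\eta_t]}(u^\eta_t)$. The scheme gives
\[
\sum_nW_2^2(\mu_n^\eta,\mu_{n+1}^\eta)\le2\eta\,\cT(\mu_0),\qquad\int_0^\infty I^\eta(t)\,dt\le2\,\cT(\mu_0).
\]
The refined Ascoli--Arzel\`a theorem \cite[Proposition~3.3.1]{AGS} then yields a limit curve. By \eqref{eq:EL} and Taylor's formula, $u^\eta$ satisfies the weak form of the equation up to an error $O(\eta)$. The drift term passes to the limit, because $\nabla V[u^\eta_t]\to\nabla V[\mu_t]$ locally uniformly for each $t$.

For the diffusion term, fix $t$ and a subsequence along which $I^\eta(t)$ is bounded. Then $f^\eta:=(u_t^\eta)^{q-1/2}$ is bounded in $\dot H^1$, so a further subsequence of $u_t^\eta$ converges a.e. We claim that its limit is $u_t$. If $q>1-1/d$, Sobolev's inequality bounds $u_t^\eta$ in some $L^s$ with $s>1$, and the claim follows. If $q=1-1/d$, then $u_t^\eta=(f^\eta)^{2d/(d-2)}$. In this case Lions' concentration-compactness lemma \cite[Lemma~I.1]{Li} states that the weak limit of these measures is the a.e.\ limit plus a sum of Dirac masses, which again proves the claim.

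Since $(u_t^\eta)^q$ is bounded in $L^{1/q}$, it converges to $u_t^q$ in $L^1_{\rm loc}$ along every subsequence with bounded $I^\eta(t)$. The set of times with $I^\eta(t)>K$ has measure at most $2\cT(\mu_0)/K$. Dominated convergence on the remaining times, followed by $K\to\infty$, gives $(u^\eta)^q\to u^q$ locally in $L^1$ in time and space. This proves (b).\qed

\begin{thebibliography}{99}
\bibitem{Ak} K.~Akiyama, Designing a linearized potential function in neural network optimization using Csisz\'ar type of Tsallis entropy, arXiv:2411.03611 (2024).
\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{ACM} A.~Arnold, J.~A.~Carrillo and D.~Matthes, Nonlinear diffusion equations: full characterization of entropies, arXiv:2608.07129 (2026).
\bibitem{BE} D.~Bakry and M.~\'Emery, Diffusions hypercontractives, \emph{S\'eminaire de Probabilit\'es XIX}, Springer, 1985, 177--206.
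\bibitem{BMV} J.~Bolte, L.~Miclo and S.~Villeneuve, Swarm gradient dynamics for global optimization: the density case, arXiv:2204.01306 (2022).
\bibitem{CJMTU} J.~A.~Carrillo, A.~J\"ungel, P.~A.~Markowich, G.~Toscani and A.~Unterreiter, Entropy dissipation methods for degenerate parabolic problems and generalized Sobolev inequalities, \emph{Monatsh. Math.} 133 (2001), 1--82.
\bibitem{Cha} D.~Chafa\"i, Entropies, convexity, and functional inequalities, \emph{J. Math. Kyoto Univ.} 44 (2004), 325--363.
\bibitem{Chi} L.~Chizat, Mean-field Langevin dynamics: exponential convergence and annealing, arXiv:2202.01009 (2022).
\bibitem{CGH} D.~Cordero-Erausquin, W.~Gangbo and C.~Houdr\'e, Inequalities for generalized entropy and optimal transportation, \emph{Contemp. Math.} 353 (2004), 73--94.
\bibitem{DD} M.~Del Pino and J.~Dolbeault, Best constants for Gagliardo--Nirenberg inequalities and applications to nonlinear diffusions, \emph{J. Math. Pures Appl.} 81 (2002), 847--875.
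\bibitem{HS} R.~Holley and D.~Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, \emph{J. Stat. Phys.} 46 (1987), 1159--1194.
\bibitem{JKO} R.~Jordan, D.~Kinderlehrer and F.~Otto, The variational formulation of the Fokker--Planck equation, \emph{SIAM J. Math. Anal.} 29 (1998), 1--17.
\bibitem{Li} P.-L.~Lions, The concentration-compactness principle in the calculus of variations. The limit case, Part 1, \emph{Rev. Mat. Iberoamericana} 1 (1985), 145--201.
\bibitem{LW} Z.~Liu and X.~Wang, Convergence rates of Wasserstein gradient flows for nonlinear Fokker--Planck equations with mobility and related inequalities, arXiv:2607.10812 (2026).
\bibitem{Mc} R.~J.~McCann, A convexity principle for interacting gases, \emph{Adv. Math.} 128 (1997), 153--179.
\bibitem{NWS} A.~Nitanda, D.~Wu and T.~Suzuki, Convex analysis of the mean field Langevin dynamics, arXiv:2201.10469 (2022).
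\bibitem{OT} S.~Ohta and A.~Takatsu, Displacement convexity of generalized relative entropies, \emph{Adv. Math.} 228 (2011), 1742--1787.
\bibitem{Ot} F.~Otto, The geometry of dissipative evolution equations: the porous medium equation, \emph{Comm. Partial Differential Equations} 26 (2001), 101--174.
\bibitem{Sa} F.~Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.
\bibitem{We} F.~B.~Weissler, Logarithmic Sobolev inequalities for the heat-diffusion semigroup, \emph{Trans. Amer. Math. Soc.} 237 (1978), 255--269.
\end{thebibliography}

\end{document}
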